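# THE CLOSED-LOOP LABEL COMPLEXITY OF IMITATING AN OPTIMAL FEEDBACK LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many expert labels are needed to imitate an optimal feedback law when the result is judged by its cost in closed loop. The dynamics and the cost are smooth in the state, and the discount rate dominates the dynamics. The switching set of the law is arbitrary, and we assume no concentrability, margin or closed-loop stability. When the time step is small, the minimax cost gap from $N$ labels in $n$ dimensions is of order $N^{-1/n}$. It is attained, uniformly in the step, by a randomised controller that carries one offset vector and needs neither a model nor values. The nearest-neighbour classifier on the same labels can have a gap bounded away from zero. At a fixed step the minimax gap is $N^{-\alpha/n}$ up to one logarithm, where $\alpha=2(\rho+b)/(\rho+2b)$, $\rho$ is the discount rate and $b$ is the largest contraction rate of the dynamics. The quadratic rate of the cost-sensitive loss therefore fails in closed loop, for every learner, and the cause is contraction. Both upper bounds follow from one inequality, which charges all errors along a trajectory to a second difference of the value function at the initial state.

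## 1 INTRODUCTION

An optimal controller that is too slow to run online is often replaced by a rule fitted to its decisions at finitely many states. Anonymous (2027) studies the choice of these states when the optimal law switches between input levels. If the switching surfaces are regular and are located to within $\delta$, the cost-sensitive classification loss is of order $\delta^2$. What matters in use, however, is the cost of the closed loop. That work bounds it only through a concentrability coefficient of the learned policy, and lists this as a limitation. We ask what $N$ labels achieve in closed loop without such a coefficient.

Consider a law that first drives the state onto a thin set and later chooses between two opposite manoeuvres. The first phase can gather a fixed share of all trajectories into a few grid cells. If the learned boundary has the wrong orientation there, those trajectories alternate between the two manoeuvres and complete neither. The classification error is tiny and the cost gap is of order one. For labels at spacing $\delta$ and a time step $h$, the general estimates we know of are $O(\delta/h)$ for a classifier and $O(\sqrt\delta)$ for controllers that hold their input or follow an auxiliary state (Section 6).

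Our approach avoids estimating where the closed loop goes. We freeze the inputs already applied and pull each error back to time zero, where the distribution of the state is known. If the pulled-back errors are close to a martingale, the gap is of the order of their variance. A controller can arrange this by rounding at random to a labelled state and remembering the rounding error.

- **Theory** (Section 4). The minimax gap is of order $N^{-1/n}$ for small steps (Theorem 3) and $N^{-\alpha/n+o(1)}$ at a fixed step (Theorem 4). For regular switching surfaces, bisection replaces $n$ by $n-1$ in both upper bounds, up to logarithms. Queries along rollouts beat the fixed-step rate, and for $n\ge3$ the small-step rate as well.
- **Method** (Section 3). A controller built from labels alone has gap $O(\delta)$ on every design of covering radius $\delta$, with a constant independent of the step and of the number of inputs.
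- **Hard instances** (Section 5). Nearest-neighbour imitation fails on one fixed smooth problem, and two families of control problems give the matching lower bounds.

## 2 Problem Statement

We describe the control problem, the information given to the learner, and the error measures.

**Optimal control problem.** The state space is the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with uniform distribution $\nu$. Functions and trajectories are lifted to $\mathbb R^n$, and $\|x\|$ is the distance from $x$ to $\mathbb Z^n$. The input set $\mathcal U$ is finite, of any size. For a step $h\in(0,1]$ and $\gamma=e^{-\rho h}$,

$$x_{k+1}=\Phi(x_k,u_k)=x_k+hf(x_k,u_k),\qquad J=\sum_{k\ge0}\gamma^k h\,\ell(x_k,u_k).$$

Let $V^*$ be the optimal cost, $Q^*(x,u)=h\ell(x,u)+\gamma V^*(\Phi(x,u))$ and $A^*=Q^*-V^*\ge0$. An input $u$ is optimal at $x$ if $A^*(x,u)=0$. Every trajectory satisfies the performance-difference identity (Kakade & Langford, 2002)

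$$J-V^*(x_0)=\sum_{k\ge0}\gamma^kA^*(x_k,u_k).\tag{1}$$

**Expert and learner.** The expert is an optimal policy $\pi^*$, which is part of the problem. A query at $x$ returns only the label $\pi^*(x)$. The learner knows $\mathcal U$, $h$ and the constants of Section 4, but not $f$ or $\ell$. It makes $N$ queries, possibly adaptively and at random, and returns a controller. A controller chooses each input from the observed history of states and may randomise. A classifier is a controller of the form $u_k=\pi(x_k)$.

**Error measures.** Let $J^\pi(x)$ be the expected cost of a controller $\pi$ started at $x$. Its closed-loop gap and, for a classifier, its cost-sensitive loss are

$$R(\pi)=\int (J^\pi-V^*)\,d\nu,\qquad L(\pi)=\int A^*(x,\pi(x))\,d\nu(x).$$

A classifier has *resolution* $\delta$ if, for every $x$, the input $\pi(x)$ is optimal at some state within distance $\delta$ of $x$. A finite design $\mathcal D$ has *covering radius* $\delta$ if every closed ball of radius $\delta$ meets it. The nearest-neighbour classifier on such a design has resolution $\delta$. A regular grid of at most $N$ points has covering radius $\sqrt n\,N^{-1/n}$.

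## 3 Imitation with a Random Guide

**Unbiased rounding.** Let $\mathcal D$ have covering radius $\delta$. Every point $\tilde y$ lies in the convex hull of the design points within distance $3\delta$ of it. Otherwise some unit vector $v$ would satisfy $v\cdot(y-\tilde y)<0$ for all these points $y$, although one of them lies within $\delta$ of $\tilde y+2\delta v$. Hence there is a random design point $\operatorname{round}(\tilde y)$ that has mean $\tilde y$ and lies within $3\delta$ of it. On a grid, the weights of multilinear interpolation serve as probabilities.

**The guided controller.** Fix $\mu>0$. Start at time $t=0$ with offset $w=0$, and repeat the following steps.

1. Observe the state $x$ and draw the guide $y=\operatorname{round}(x+w)$.
2. Apply the stored label $\pi^*(y)$ for the time $\tau=h\lceil\delta e^{\mu t}/h\rceil$.
3. Set $w\leftarrow e^{-\mu\tau}(y-x)$ and $t\leftarrow t+\tau$.

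**Why the offset is kept.** The guide wanders up to a distance of order $\sqrt\delta$ from the state, so the controller usually ignores the nearest label. Resetting the offset at each decision would keep the guide within $3\delta$, but it would add a predictable displacement of order $\delta$ about $1/\delta$ times. Proposition 1 charges predictable displacements by their total length and unbiased ones by their standard deviation. The growth of the holding time and the decay of the offset compensate for contraction of the dynamics.

## 4 Label Complexity in Closed Loop

We first state the inequality behind all upper bounds and then the rates. All proofs are given in Appendix A.

**Assumptions.** Fix $K,a,b,\rho>0$.

- (A1) (*Smooth data.*) For each $u$, the functions $f(\cdot,u)$ and $\ell(\cdot,u)$, their first derivatives, and the Lipschitz constants of those derivatives are bounded by $K$.
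- (A2) (*Expansion and contraction rates.*) $e^{-bh}|v|\le|D_x\Phi(x,u)v|\le e^{ah}|v|$ for all $x,u,v$.
- (A3) (*Discount.*) $\rho>2a$.

When $hK\le1/2$, (A1) implies (A2) with $a=K$ and $b=2K$. Constants $c,C>0$ depend only on $n,K,a,b,\rho$ unless stated otherwise. Let $\mathcal R(N,h)$ be the infimum over learners of the supremum of $\mathbb E R$ over these problems. In the lower bounds, $K$ is at least a constant $K_0(n,a,b)$.

A function $W$ is $\Lambda$-semiconcave if $W-\frac\Lambda2|\cdot|^2$ is concave. Under (A1)–(A3), every infimum of open-loop costs, including $V^*$, is $\Lambda$-Lipschitz and $\Lambda$-semiconcave for one constant $\Lambda\le C$ (Lemma 9). With coordinate vectors $\mathbf e_i$, define

$$\omega(x,r)=\sum_{i=1}^n\Big[2V^*(x)-V^*(x+\sqrt n\,r\mathbf e_i)-V^*(x-\sqrt n\,r\mathbf e_i)+\Lambda nr^2\Big].$$

At a kink of $V^*$ this is of order $r$. Its mean, however, is exactly $n^2\Lambda r^2$, by translation invariance of $\nu$.

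**Proposition 1 (Errors are charged to the initial state).** *Fix $x$ and a filtration $(\mathcal F_j)$ on a finite probability space. Let $V^*=W_0\le W_1\le\dots\le W_M$ be random $\Lambda$-semiconcave functions on $\mathbb R^n$, and let $z_0,\dots,z_{M-1}$ be random points, with $W_{j+1}$ and $z_j$ both $\mathcal F_j$-measurable. Suppose that $W_{j+1}(z_j)\le W_j(z_j)+\eta_j$ for constants $\eta_j\ge0$, and put*

$$Z=\max_{j}|z_j-x|+\sum_{j=0}^{M-2}\big|\mathbb E[z_{j+1}-z_j\mid\mathcal F_j]\big|.$$

*Then*

$$\mathbb E\,W_M(x)-V^*(x)\le2\sum_j\eta_j+\mathbb E\,\omega(x,8Z).\tag{2}$$

*If such data are given for every $x$, with $\sum_j\eta_j\le\eta$ and $\mathbb EZ^4\le\varepsilon^4$, then the $\nu$-mean of the left side is at most $2\eta+C\varepsilon^2$.*

In the applications, $W_j(z)$ is the cost of replaying the controller's first $j$ decisions from $z$ and acting optimally afterwards. The point $z_j$ is the initial state that these decisions carry to the guide. The number of decisions does not appear in (2), and neither does the occupation measure.

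**Lemma 2 (Holding a label).** *Let $u$ be optimal at $y$. Applying $u$ from $y$ for a time $\tau\in h\mathbb N$ and then acting optimally costs at most $V^*(y)+C\tau(\tau-h)$.*

**Theorem 3 (Minimax gap for small steps).** *Assume (A1)–(A3) and $\rho>2b$.*

*(i) On every design of covering radius $\delta\le1$ and for every $h\in(0,1]$, the guided controller with $\mu=b+\rho/2$ satisfies*

$$R(\pi)\le C\delta,\qquad \sup_x\,\big(J^\pi(x)-V^*(x)\big)\le C\sqrt\delta.$$

*(ii) For $h\le cN^{-1/n}$,*

$$cN^{-1/n}\le\mathcal R(N,h)\le CN^{-1/n}.$$

Thus $\Theta(\epsilon^{-n})$ labels are necessary and sufficient to guarantee a gap $\epsilon$ at all control frequencies. A gap of order $\sqrt\delta$ would require $\epsilon^{-2n}$ labels. The theorem allows sliding, chattering and accumulating switching surfaces.

**Theorem 4 (Minimax gap at a fixed step).** *Assume (A1)–(A3), and let*

$$\alpha=\frac{2(\rho+b)}{\rho+2b}\in(1,2).$$

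*(i) Every classifier of resolution $\delta$ satisfies $L(\pi)\le C\delta^2$ and $R(\pi)\le C(\delta/h)^\alpha$.*

*(ii) For each $h$ there is $c_h>0$ such that, for all large $N$,*

$$\frac{c_h\,N^{-\alpha/n}}{\log N}\le\mathcal R(N,h)\le C\,h^{-\alpha}N^{-\alpha/n}.$$

The cost-sensitive loss is therefore quadratic with no condition on the switching set, yet no learner attains that rate in closed loop. The exponent does not involve the expansion rate $a$. It tends to $2$ as $b/\rho\to0$ and to $1$ as $b/\rho\to\infty$. The reason is that an error $\delta$ at time $T$ corresponds to an error $e^{bT}\delta$ at time zero, and $\alpha$ balances $e^{2bT}\delta^2$ against the discounted tail $e^{-\rho T}\delta$.

The next statement carries the gain of switching-set sampling (Anonymous, 2027) over to the closed loop.

**Corollary 5 (Regular switching surfaces).** *Assume (A1)–(A3) and $n\ge2$. Suppose that $\pi^*$ is known outside finitely many given boxes. Suppose also that in each box it takes two known values, separated by an unknown Lipschitz graph over a given face, with a known Lipschitz bound. Then $N\ge2$ adaptive queries yield a classifier with*

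$$R\le C'h^{-\alpha}(\log N/N)^{\alpha/(n-1)}.$$

*If $\rho>2b$, they also yield a guided controller with $R\le C'(\log N/N)^{1/(n-1)}$. Here $C'$ may also depend on the boxes and the Lipschitz bound.*

The lower bounds concern learners that finish querying before they operate the system. Access to the system changes the rates.

**Proposition 6 (Queries along rollouts).** *Assume (A1)–(A3). A learner that may also run the system from states of its choice attains, with $N\ge2$ labels,*

$$R\le C\min\Big\{N^{-2/(n+2)},\ \Big(\frac{\log N}{hN}\Big)^{2/n}\Big\}.$$

This beats the lower bound of Theorem 4 in every dimension, and that of Theorem 3 for $n\ge3$. The controller used here replays a stored input sequence.

## 5 Hard Instances

**Nearest-neighbour imitation fails for small steps.** Take the state $(y_1,y_2,s)\in\mathbb T^3$, with a clock $\dot s=1/10$ and seven inputs

$$\dot y\in\{(\pm\tfrac13,\pm\tfrac13),\ \pm(-1,3),\ (0,0)\}.$$

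Represent $y_1$, $y_2$ and $\lambda=2y_1+y_2$ in $[-\frac12,\frac12)$, and let $\operatorname{sgn}0=1$. The stage cost is $\chi(s)\zeta(\lambda)$ with smooth nonnegative factors. The factor $\chi$ is positive exactly on $(0.5,0.6)$. The factor $\zeta$ is even, nonincreasing in $|\lambda|$, and positive exactly for $|\lambda|<\frac14$.

For $s\in[0,0.3)$ the expert applies $-\frac13(\operatorname{sgn}y_1,\operatorname{sgn}y_2)$. At other clock values it applies $\operatorname{sgn}(\lambda)(-1,3)$ if $|\lambda|<\frac14$, and $(0,0)$ otherwise.

**Proposition 7.** *Let $m$ be a multiple of $10$ and $h\le1/(4m)$. This expert is optimal. The nearest-neighbour classifier that gives each half-open cell of the $m^3$ grid the label of its centre has $R\ge c$, with $c$ independent of $m$ and $h$.*

The vector fields are constant, so Theorem 3 applies for every $\rho>0$, and the guided controller has gap $O(1/m)$ on the same labels. The example also shows that the bound of Theorem 4(i) must depend on $h$.

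**Twin inputs.** Both lower bounds use three problems $\mathcal P_\theta$, $\theta\in\{-1,0,1\}$, that differ only in the costs of two inputs $r_+$ and $r_-$. These twins have the same dynamics and the stage costs $\ell_0(x)\mp\theta\beta$, where $\beta>0$ is a bonus. The problems $\mathcal P_{\pm1}$ have a common value function $V_1$. It is at most the value function $V_0$ of $\mathcal P_0$. For $\theta=\pm1$, let $B$ be the set where the cheaper twin $r_\theta$ is optimal. By symmetry, $B$ does not depend on $\theta$.

**Lemma 8 (Hidden bonus).** *Let the $\mathcal P_\theta$ satisfy (A1)–(A3), and let $m=\lceil4N^{1/n}\rceil$. If $B$ is covered by $2^n$ open axis-parallel cubes of side $1/m$, then*

$$\mathcal R(N,h)\ge\frac12\int(V_0-V_1)\,d\nu.$$

Both constructions use $q(x)=\pi^{-2}\sum_i\sin^2(\pi x_i)$, which satisfies $\|x\|^2/3\le q(x)\le\|x\|^2$.

**A bonus for resting.** For Theorem 3, the ordinary inputs are the velocities in $\{-1,0,1\}^n$, with stage cost $q$. The twins have velocity zero, $\ell_0=q$ and $\beta=\delta$. The better twin appears as a label only within $O(\delta)$ of the origin, but a trajectory resting there collects its bonus forever.

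**A bonus behind a contraction.** For Theorem 4, put $\kappa=e^{-bh}$. Choose a smooth $1$-periodic $\varphi$ with $-1\le\varphi'\le a/b$ and $\varphi(t)=-t$ for $|t|\le r_0$, where $r_0>0$ is small. Let $\psi$ act on each coordinate by $t\mapsto t+(1-\kappa)\varphi(t)$. An input with *anchor* $P$ and *destination* $P'$ has

$$\Phi(x)=P'+\psi(x-P),\qquad \ell(x)=q(x-P).$$

For a delay $d\ge1$, set

$$s=\frac h{10(d+1)},\qquad g=\frac{s\sqrt{1-\gamma}}{12},\qquad E=[0,h/20]^n,\qquad P_j=\Big(\frac h{10}+js\Big)\mathbf e_1.$$

The inputs are the following.

- For each point of a finite $\delta$-net of $E$, one input has that anchor and destination $P_1$.
- For $1\le j<d$, one input leads from $P_j$ to $P_{j+1}$. One more leads from $P_{d+1}$ to itself.
- From $P_d$ to $P_{d+1}$ there are $2n$ *exit* inputs, with the additional costs $\pm\frac g{2\pi}\sin\big(2\pi(x-P_d)_i\big)$.
- The twins also lead from $P_d$ to $P_{d+1}$, with $\beta=g\delta$.

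Near $P_d$ the exits beat both twins outside a cube of side $O(\delta)$. After a long contraction, however, steering out of that cube costs more than it gains.

## 6 Related Work

**Learning optimal feedback from examples.** Anonymous (2027) supplies the question and the error measures, and uses the bisection theory of Castro & Nowak (2008). Castellano et al. (2025) and Pan et al. (2026) analyse nearest-neighbour rules that store values and whole trajectories. Their guarantees are uniform over the state space and of first order in the covering radius. Theorems 3 and 4 use isolated labels, bound the mean gap, and come with lower bounds. Replaying stored plans is the idea of trajectory libraries (Stolle & Atkeson, 2006), and the exponent $2/n$ in Proposition 6 is familiar from max-plus approximation (Gaubert et al., 2011).

**Compounding error.** On-policy queries are the standard remedy for distribution shift (Ross et al., 2011; Ahn et al., 2022). Pfrommer et al. (2023) smooth the expert to obtain guarantees based on stability. Simchowitz et al. (2025) prove exponential compounding for smooth deterministic imitators trained on demonstrations, and identify benefits of randomisation and memory. Our expert is discontinuous, our labels cover the state space, and the property we exploit is optimality.

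**Discontinuous feedback and guides.** The sensitivity of discontinuous feedback to state errors goes back to Hermes (1967). Known remedies include holding the input (Clarke et al., 2000), patchy feedback (Ancona & Bressan, 2007), and control with a guide (Krasovskii & Subbotin, 1988). The direct estimate for a holding time $\tau$ is $O(\tau+\delta/\tau)$, which is at best $O(\sqrt\delta)$. Stochastic guides are due to Krasovskii & Kotel'nikova (2010). Averboukh (2016; 2024) couples deterministic systems with lattice Markov chains, with errors of the order of the square root of the spacing. Unbiased rounding is the local consistency of Kushner & Dupuis (2001). Our controller borrows these ideas. The new points are that it runs on labels of the original problem without a model, and that its mean gap has the optimal order $\delta$.

**Semiconcavity.** Semiconcavity under a large discount, and its use for first-order time discretisation, are classical (Capuzzo-Dolcetta & Ishii, 1984; Cannarsa & Sinestrari, 2004). Lemmas 2 and 9 are of this kind. Lin & Tadmor (2001) use semiconcavity to obtain $L^1$ error estimates for Hamilton–Jacobi equations. Kunisch & Vásquez-Varas (2023) estimate, in the mean over initial states, the cost of smooth feedback built from a value function. Proposition 1 shares their use of averaging, but it needs no regularity of the feedback and no bound on the closed-loop density.

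## 7 Conclusion

Labels at spacing $\delta$ yield a closed-loop gap of order $\delta$ uniformly in the step, and of order $\delta^\alpha$ at a fixed step. Neither exponent can be improved over the class considered. Optimality of the expert, with smooth data and sufficient discounting, takes the place of concentrability.

*Limitations.* The discount conditions exclude weakly discounted unstable systems, such as the pendulum benchmark of Anonymous (2027). We assume exact state observations and no state constraints. The lower bounds against adaptive learners use ties between optimal inputs and input sets that grow with $N$. Against non-adaptive learners, $3^n+2$ inputs suffice in Theorem 3, even with known dynamics. We do not determine the rate for intermediate steps or remove the logarithm in Theorem 4. Proposition 7 concerns one classifier and one choice among optimal policies, and it remains open whether another memoryless rule attains the rate of Theorem 3.

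## REFERENCES

K. Ahn, Z. Mhammedi, H. Mania, Z.-W. Hong, and A. Jadbabaie. Model predictive control via on-policy imitation learning. arXiv:2210.09206, 2022.

F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Annales de l'Institut Henri Poincaré C*, 24, 2007.

Anonymous. Cost-aware active learning of optimal control policies on the switching set. Submission to ICLR, 2027.

Y. Averboukh. Approximate solutions of continuous-time stochastic games. *SIAM Journal on Control and Optimization*, 54, 2016.

Y. Averboukh. Continuous time Markov chain based approximation of stationary and weak KAM Hamilton–Jacobi equations. arXiv:2407.11649, 2024.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

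I. Capuzzo-Dolcetta and H. Ishii. Approximate solutions of the Bellman equation of deterministic control theory. *Applied Mathematics and Optimization*, 11, 1984.

A. Castellano, S. Pan, and E. Mallada. Data-driven acceleration of MPC with guarantees. arXiv:2511.13588, 2025.

R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

F. H. Clarke, Yu. S. Ledyaev, L. Rifford, and R. J. Stern. Feedback stabilization and Lyapunov functions. *SIAM Journal on Control and Optimization*, 39, 2000.

S. Gaubert, W. McEneaney, and Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods. In *IEEE Conference on Decision and Control*, 2011.

H. Hermes. Discontinuous vector fields and feedback control. In *Differential Equations and Dynamical Systems*. Academic Press, 1967.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

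N. N. Krasovskii and A. N. Kotel'nikova. An approach–evasion differential game: stochastic guide. *Proceedings of the Steklov Institute of Mathematics*, 269, 2010.

N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

K. Kunisch and D. Vásquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981, 2023.

H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2nd edition, 2001.

C.-T. Lin and E. Tadmor. $L^1$-stability and error estimates for approximate Hamilton–Jacobi solutions. *Numerische Mathematik*, 87, 2001.

S. Pan, A. Castellano, and E. Mallada. Data-driven MPC with adaptively sampled non-expert demonstrations: performance guarantees and sample complexity. arXiv:2609.22828, 2026.

D. Pfrommer et al. On the sample complexity of imitation learning for smoothed model predictive control. arXiv:2306.01914, 2023.

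S. Ross, G. J. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.

M. Stolle and C. G. Atkeson. Policies based on trajectory libraries. In *ICRA*, 2006.

## A PROOFS

**Lemma 9 (Regularity).** *Let $X$ be a composition of $k$ maps $\Phi(\cdot,u_i)$, and let $t=kh$. Then $X$ is a diffeomorphism of $\mathbb R^n$, and*

$$\operatorname{Lip}X\le e^{at},\qquad \operatorname{Lip}X^{-1}\le e^{bt},\qquad |DX-I|\le Kte^{at},$$

$$\operatorname{Lip}DX\le Kte^{2at},\qquad \operatorname{Lip}D(X^{-1})\le Cte^{2bt}.$$

*There is $\Lambda\le C$ such that the infimum of the costs of any nonempty set of input sequences is $\Lambda$-Lipschitz and $\Lambda$-semiconcave in the initial state.*

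*Proof.* Each $\Phi(\cdot,u)$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism. The first two bounds follow from (A2). The third follows by summing the increments of $DX$, each of norm at most $Khe^{at}$.

For one step, $\operatorname{Lip}D\Phi\le Kh$ and $\operatorname{Lip}D(\Phi^{-1})\le Khe^{3bh}$. The last two bounds follow by induction from

$$\operatorname{Lip}D(G\circ H)\le\operatorname{Lip}(DG)(\operatorname{Lip}H)^2+\operatorname{Lip}(G)\operatorname{Lip}(DH).$$

For a fixed input sequence, the gradient of the cost and the Lipschitz constant of that gradient are therefore at most $\sum_kh\gamma^kK(1+Kkh)e^{2akh}$. By (A3) this is bounded uniformly in $h$. Infima preserve the Lipschitz and semiconcavity bounds. □

**Proof of Proposition 1.** Let $p$ be a supergradient at $x$ of the concave function $V^*-\frac\Lambda2|\cdot-x|^2$, and put

$$G_j(z)=W_j(z)-V^*(x)-p\cdot(z-x)-\tfrac\Lambda2|z-x|^2.$$

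These functions are concave and increase with $j$, and $G_0\le0=G_0(x)$. Let $S=G_M(x)=W_M(x)-V^*(x)$. We have

$$\omega(x,r)=-\sum_{i,\pm}G_0(x\pm\sqrt n\,r\mathbf e_i),$$

so $\omega$ is nonnegative and nondecreasing in $r$.

*Slopes.* The ball of radius $r$ about $x$ lies in the convex hull of these $2n$ points. On this ball, therefore, $G_j\ge G_0\ge-\omega(x,r)$. By concavity, on the same ball,

$$G_j(z)\le2G_j(x)-G_j(2x-z)\le2S+\omega(x,r).$$

Let $p'$ be a supergradient of $G_j$ at a point within $r/2$ of $x$. Moving a distance $r/2$ in the direction $-p'$ lowers $G_j$ by at least $|p'|r/2$. Hence

$$|p'|\le4\big(S+\omega(x,r)\big)/r.\tag{3}$$

This holds for every outcome and every $r>0$.

*Telescoping.* Put $z_M=x$. Let $p_j$ be the supergradient of least norm of $G_{j+1}$ at $z_j$, which is $\mathcal F_j$-measurable. Then

$$G_{j+1}(z_{j+1})\le G_j(z_j)+\eta_j+p_j\cdot(z_{j+1}-z_j).$$

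Let $v_j=\mathbb E[z_{j+1}-z_j\mid\mathcal F_j]$. Since $v_{M-1}=x-z_{M-1}$, we have $\sum_j|v_j|\le Z$. The variable $Y=\sum_jp_j\cdot(z_{j+1}-z_j-v_j)$ has mean zero. Sum over $j$, use $G_0(z_0)\le0$, and apply (3) with $r=8Z$. This gives

$$S\le\sum_j\eta_j+Y+\sum_jp_j\cdot v_j\le\sum_j\eta_j+Y+\tfrac12\big(S+\omega(x,8Z)\big).$$

If $Z=0$, all $v_j$ vanish and the same inequality holds. Rearranging and taking expectations proves (2).

*Averaging.* Markov's inequality gives $\mathbb P(Z>2^i\varepsilon)\le2^{-4i}$. Since $\omega$ is nondecreasing,

$$\mathbb E\,\omega(x,8Z)\le\omega(x,8\varepsilon)+\sum_{i\ge0}2^{-4i}\omega(x,2^{i+4}\varepsilon).$$

The radii on the right do not depend on $x$. Because $\int\omega(x,r)\,d\nu=n^2\Lambda r^2$, the mean of the right side is at most $C\varepsilon^2$. □

**Proof of Lemma 2.** Let $y_i$ be the trajectory from $y$ under $u$. Write $V_i=V^*(y_i)$ and $A_i=A^*(y_i,u)$. Then $A_0=0$ and

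$$A_{i+1}-A_i=h\big[\ell(y_{i+1},u)-\ell(y_i,u)\big]-(1-\gamma)\big[V_{i+2}-V_{i+1}\big]+\big[V_{i+2}-2V_{i+1}+V_i\big].$$

The first two terms are at most $Ch^2$. For the third, $|y_{i+1}-y_i|\le Kh$ and $|y_{i+2}-2y_{i+1}+y_i|\le K^2h^2$, so Lipschitz continuity and semiconcavity bound it by $2\Lambda K^2h^2$. Thus $A_i\le Cih^2$. By (1), the excess cost is $\sum_{i<\tau/h}\gamma^iA_i\le C\tau(\tau-h)$. □

**Pulling a run back to time zero.** The next two proofs share a construction. Suppose that a controller starts at $x$ and decides at deterministic times $0=t_0<t_1<\cdots$. At time $t_j$ it applies, for the duration $\tau_j=t_{j+1}-t_j$, an input that is optimal at a point $y_j$.

Let $\mathcal F_j$ be generated by its choices up to and including decision $j$. Let $X_j$ be the flow of the inputs applied before $t_j$. Let $W_j(z)$ be the least cost from $z$ among input sequences that agree with the applied ones before $t_j$. Finally, set $z_j=X_j^{-1}(y_j)$.

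The $W_j$ increase from $W_0=V^*$ and are $\Lambda$-semiconcave by Lemma 9. Both $W_{j+1}$ and $z_j$ are $\mathcal F_j$-measurable. The trajectory from $z_j$ is at $y_j$ at time $t_j$, so Lemma 2 gives the hypothesis of Proposition 1 with

$$\eta_j=Ce^{-\rho t_j}\tau_j(\tau_j-h).\tag{4}$$

By (1), the realised cost $J$ satisfies

$$J-W_M(x)=\sum_{kh\ge t_M}\gamma^kA^*(x_k,u_k)\le Ce^{-\rho t_M},\tag{5}$$

where the inequality holds because all costs-to-go are bounded.

**Proof of Theorem 3(i).** Note that $2b<\mu<\rho$. Let $M$ be the first index with $\delta e^{\mu t_M}>1$. For $j<M$,

$$\tau_j\le2,\qquad \tau_j-h\le\delta e^{\mu t_j},\qquad \delta^2\le\delta\,\tau_je^{-\mu t_j}.\tag{6}$$

Since $\tau_j\le2$, each sum $\sum_j\tau_jF(t_j)$ below is at most a constant times the corresponding integral of $F$. The tail (5) is at most $C\delta$. By (4) and (6),

$$\sum_{j<M}\eta_j\le C\delta\sum_{j<M}\tau_je^{(\mu-\rho)t_j}\le C\delta.$$

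It remains to prove $\|Z\|_{L^4}\le C\sqrt\delta$ for every $x$. We use the following case of Burkholder's inequality (Burkholder, 1973). If a martingale in $\mathbb R^n$ starts at zero and its increments are bounded by constants $c_i$, then the maximum of its norm has $L^4$ norm at most $C(\sum_ic_i^2)^{1/2}$.

*The offset.* Write $x(t_j)$ for the state at time $t_j$ and $\tilde y_j$ for the point that is rounded at that time. Put $\xi_j=y_j-\tilde y_j$ and $w_j=y_j-x(t_j)$. The $\xi_j$ are martingale differences with $|\xi_j|\le3\delta$, and

$$w_j=\sum_{i\le j}e^{-\mu(t_j-t_i)}\xi_i.$$

By (6) and Burkholder's inequality,

$$\|w_j\|_{L^4}^2\le C\delta e^{-2\mu t_j}\sum_{i\le j}\tau_ie^{\mu t_i}\le C\delta e^{-\mu t_j}.\tag{7}$$

*The pulled-back guide.* Let $\Psi_j$ be the flow during decision $j$. Then $X_{j+1}=\Psi_j\circ X_j$ is $\mathcal F_j$-measurable, and

$$z_j=X_{j+1}^{-1}\big(\Psi_j(y_j)\big),\qquad z_{j+1}=X_{j+1}^{-1}(\tilde y_{j+1}+\xi_{j+1}).$$

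Since $|D\Psi_j-I|\le C\tau_j$,

$$|\tilde y_{j+1}-\Psi_j(y_j)|=\big|\Psi_j(x(t_j))+e^{-\mu\tau_j}w_j-\Psi_j(x(t_j)+w_j)\big|\le C\tau_j|w_j|.$$

Taylor's formula and Lemma 9 now give

$$z_{j+1}-z_j=D(X_{j+1}^{-1})(\tilde y_{j+1})\,\xi_{j+1}+r_j,$$

$$|r_j|\le\bar r_j:=Ce^{bt_j}\tau_j|w_j|+C(1+t_j)e^{2bt_j}\delta^2.$$

The first term is a martingale difference bounded by $Ce^{bt_j}\delta$. By (6), the squares of these bounds sum to at most

$$C\delta\sum_j\tau_je^{(2b-\mu)t_j}\le C\delta.$$

The bound $\bar r_j$ is $\mathcal F_j$-measurable. By (6) and (7),

$$\sum_j\|\bar r_j\|_{L^4}\le C\sqrt\delta\sum_j\tau_je^{(b-\mu/2)t_j}+C\delta\sum_j\tau_j(1+t_j)e^{(2b-\mu)t_j}\le C\sqrt\delta.$$

Finally, $|z_0-x|\le3\delta$. So $Z$ is at most $3\delta+2\sum_j\bar r_j$ plus the maximum norm of the martingale, and $\|Z\|_{L^4}\le C\sqrt\delta$.

Proposition 1 gives $R\le C\delta$. The pointwise bound follows from (2) and $\omega(x,r)\le C(r+r^2)$. □

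**Proof of Theorem 4(i).** Use the same construction with $\tau_j=h$ and with points $y_j$ within $\delta$ of $x_j$. The run is deterministic, $\eta_j=0$, and $|z_j-x|\le e^{bjh}\delta$. For $M=1$, Proposition 1 gives $A^*(x,\pi(x))\le\omega(x,8\delta)$, so $L(\pi)\le C\delta^2$.

For general $M$, put $T=Mh$ and $\varepsilon=\delta/h$. Then

$$Z\le3\delta\sum_{j<M}e^{bjh}\le3e^{bT}\varepsilon/b.$$

Each $A^*(\cdot,u)$ is $2\Lambda$-Lipschitz, so $A^*(x_k,u_k)\le2\Lambda\delta$. The sum in (5) is therefore at most $Ce^{-\rho T}\varepsilon$, and

$$R(\pi)\le C\big(e^{2bT}\varepsilon^2+e^{-\rho T}\varepsilon\big).$$

If $\varepsilon\le1$, let $T$ be the least positive multiple of $h$ with $e^{(\rho+2b)T}\ge1/\varepsilon$. Both terms are then at most $C\varepsilon^\alpha$. If $\varepsilon>1$, use $R\le C$. □

**Proof of Lemma 8.** Let $\mathcal U_0$ be the set of inputs other than the twins. Let $\pi_0(x)$ be the first minimiser over $\mathcal U_0$, in a fixed order, of the action values of $\mathcal P_{\pm1}$. It does not depend on the sign and is optimal outside $B$.

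Let $\Xi$ be the grid of spacing $1/m$ in $\mathbb T^n$. For $\xi\in\Xi$ and $\theta=\pm1$, take the translate of $\mathcal P_\theta$ by $\xi$ and give it the input set $\mathcal U_0^{\Xi}\cup\{r_+,r_-\}$. A list $(u_{\xi'})_{\xi'\in\Xi}$ acts as its entry $u_\xi$. This only duplicates inputs, so the assumptions and the translated value functions are unchanged.

The expert returns $r_\theta$ on $B+\xi$. Elsewhere it returns the list $(\pi_0(x-\xi'))_{\xi'\in\Xi}$, which is optimal and depends on neither $\xi$ nor $\theta$.

Draw $\xi$ and $\theta$ independently and uniformly, and fix the learner's random seed. Consider the $N$ queries it makes when every answer is the above list. They do not depend on $\xi$. Each lies in $B+\xi$ with probability at most $2^n/m^n\le1/(2N)$. With probability at least $\frac12$ they all miss $B+\xi$, and they are then the actual queries.

On this event the learner returns the same controller for both signs. The dynamics do not depend on the sign, so the law of the trajectories does not either. The average of the two costs is thus a cost in the translate of $\mathcal P_0$, and the average gap is at least $\int(V_0-V_1)\,d\nu$. Outside this event the gap is nonnegative.

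For a non-adaptive learner the queries are already independent of $\xi$, and the lists are unnecessary. □

**Proof of Theorem 3(ii).** The upper bound is part (i) on a regular grid. For the lower bound, take the resting problem of Section 5 with $h\le\delta$ and $\delta$ below a small constant. Write $d_i$ for the distance from $x_i$ to $\mathbb Z$. Put $H=h/(1-\gamma)$, so that $c\le H\le C$.

*The value of the bonus.* Consider the plan that moves each coordinate towards its nearest integer until the distance is below $h$. It is at rest from time $\frac12$ on. At step $k$ its $i$-th distance is at most $\max(d_i-kh,h)$, while under any plan that distance is at least $(d_i-kh)_+$. Its cost in $\mathcal P_0$ is therefore at most $V_0(x)+Hnh^2$. Using the better twin from time $\frac12$ on saves at least $c\delta$. Hence

$$V_0-V_1\ge c\delta-Ch^2\ge c\delta/2.$$

*The size of $B$.* If $x\in B$, resting forever is optimal, so $V_1(x)=H(q(x)-\delta)$. The plan just described has stage cost at most $q(x)$ before time $\frac12$ and at most $nh^2-\delta$ afterwards. Comparing the two costs gives $q(x)\le C\delta$. In particular, all $d_i\le\frac14$.

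Suppose that $d_i\ge h$. Compare resting with taking one step in coordinate $i$ towards the nearest integer, to a point $x'$, and resting there. This gives

$$h\delta\ge\gamma H\big(q(x)-q(x')\big)=\gamma H\pi^{-2}\sin(\pi h)\sin\big(\pi(2d_i-h)\big)\ge c\,hd_i.$$

Thus all $d_i\le C\delta$ on $B$. Choose $\delta=c'N^{-1/n}$ with $c'$ so small that $B$ lies in an open cube of side $1/m$, and apply Lemma 8. □

**Proof of Theorem 4(ii).** The upper bound is part (i) for the nearest-neighbour classifier on a grid. For the lower bound, take the contraction problem of Section 5 with $\delta=1/(4m)$, where $m$ is as in Lemma 8. Let $d$ be the least integer with $(\gamma\kappa^2)^d\le\delta$. For large $N$ we have $s,\delta\le r_0$.

All anchors lie in $[0,h/5]^n$, and $1-\kappa\le bh$. So (A1) holds with a constant $K_0(n,a,b)$. The matrix $D\psi$ is diagonal with entries in $[\kappa,1+ah]$, which gives (A2).

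*The size of $B$.* The twins and the exits have the same dynamics. A twin can therefore be optimal only if $|\sin(2\pi(x-P_d)_i)|\le2\pi\delta$ for all $i$. Each coordinate of $x-P_d$ is then within $\pi\delta/2<2\delta$ of $\frac12\mathbb Z$. So $B$ is covered as Lemma 8 requires.

*An upper bound on $V_1$.* From $x\in E$, use the nearest anchor of the net, follow $P_1,P_2,\dots$, and take the better twin at step $d$. The distance to the current anchor never exceeds $\delta$, so

$$V_1(x)\le\frac{h\delta^2}{1-\gamma}-h\gamma^dg\delta.\tag{8}$$

*A lower bound on $V_0$.* Take any plan in $\mathcal P_0$ from $x\in E$. Let $z_k$ be the shortest representative of $x_k$ minus the anchor used at step $k$. Let $T\le\infty$ be the first step with $|z_T|\ge s/2$.

The points $P_j$ are at distance at least $s$ from each other and from $E$. By induction, before step $T$ the plan uses first a net anchor and then $P_1,P_2,\dots$ in order, staying at $P_{d+1}$ once there. In particular, for $k<T$ we have $z_k=\kappa^kz_0$, and an exit can occur only at $k=d$. The steps before $T$ therefore cost at least

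$$h\min_{r\ge0}\big(r^2/3-(\gamma\kappa)^dgr\big)\ge-h(\gamma\kappa)^{2d}g^2.$$

Every stage cost is at least $|z_k|^2/3-g|z_k|\ge-g^2$. At step $T$ it is at least $s^2/24$, because $g\le s/12$. If $T$ is finite, the steps from $T$ on thus cost at least

$$h\gamma^T\Big(\frac{s^2}{24}-\frac{g^2}{1-\gamma}\Big)\ge0.$$

By the choice of $d$ and since $g\le\frac12$,

$$V_0(x)\ge-h\gamma^d(\gamma\kappa^2)^dg^2\ge-\tfrac12h\gamma^dg\delta.\tag{9}$$

*Conclusion.* Minimality of $d$ gives $\gamma^d\ge\gamma\,\delta^{\rho/(\rho+2b)}$ and $d\le C_h\log(1/\delta)$. The latter implies $g\ge c_h/\log(1/\delta)$. Since $\alpha=1+\rho/(\rho+2b)<2$, (8) and (9) give

$$V_0-V_1\ge c_h\,\delta^\alpha/\log(1/\delta)\quad\text{on }E$$

for large $N$. Elsewhere $V_0\ge V_1$, and $\nu(E)=(h/20)^n$. Lemma 8 completes the proof. □

**Proof of Corollary 5.** In each box, bisect along the lines over a $\delta$-net of the given face. This takes $O(\delta^{1-n}\log(1/\delta))$ queries. By the Lipschitz bound, it locates the whole graph to within $O(\delta)$. Only $O(\delta^{1-n})$ points of a grid of spacing $\delta$ lie in the remaining band, and we query them directly. All labels on the grid are now known. Take $\delta$ of order $(\log N/N)^{1/(n-1)}$ and apply Theorems 4(i) and 3(i). □

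**Proof of Proposition 6.** Take a grid of covering radius $r\le1$ with $O(r^{-n})$ points. Run the system from each of them. At time $t_j$, query the current state and hold its label for the time $\tau_j=h\lceil r^2e^{\rho t_j/2}/h\rceil$. Once $r^2e^{\rho t_j/2}>1$, stop querying and apply a fixed input.

By Lemma 2 and (5), the resulting input sequence costs at most $Cr^2$ more than the optimum from its grid point. The number of queries in one run is at most

$$r^{-2}\sum_j\tau_je^{-\rho t_j/2}\le Cr^{-2}.$$

It is also at most $C\log(2/r)/h$, since $\tau_j\ge h$.

From $x$, the controller replays the sequence of the nearest grid point $z_0$. Apply Proposition 1 with $M=1$ and with $W_1$ the cost of that sequence. Here $\eta_0\le Cr^2$ and $Z\le r$, so $R\le Cr^2$. The total number of labels is at most $Cr^{-n}\min\{r^{-2},\log(2/r)/h\}$, and solving for $r$ gives both bounds. If this would require $r>1$, the claim follows from $R\le C$. □

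**Proof of Proposition 7.** Every input has $|\dot\lambda|\le1$. For $s\ge0.3$ the expert increases $|\lambda|$ at unit speed until $\zeta(\lambda)=0$. From a start with $s\in[0.3,0.6)$, it therefore minimises every stage cost until the clock reaches $0.6$. Before any other visit of the clock to $(0.5,0.6)$, it has more than one time unit in which to reach $|\lambda|\ge\frac14$, and so it pays nothing. Hence it is optimal, and $V^*=0$ for $s\in[0,0.3)$.

Now start the classifier with $s\in[0,0.1)$. It agrees with the expert while $s<0.3$, because the switching surfaces of that phase lie on cell faces. The phase lasts at least two time units, so it ends with $|y_1|,|y_2|\le h/3$.

The four cells of the $y$-plane that touch the origin have centres with $\lambda=(\pm2\pm1)/(2m)$. This value has the sign of $y_1$ and modulus below $\frac14$. In these cells, for $s\ge0.3$, the classifier therefore applies $\operatorname{sgn}(y_1)(-1,3)$. One step changes the sign of $y_1$, and the next step undoes the first.

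Since $4h\le1/m$, this two-cycle stays in the four cells, with $|\lambda|\le2h\le\frac1{20}$. The classifier thus pays at least a fixed positive cost while the clock crosses $(0.5,0.6)$. The initial states considered have measure $\frac1{10}$ and optimal cost zero, so $R\ge c$. □
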